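# Two Regimes of Attention Elasticity in Generic Finite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csaba (2021) found two regimes of attention elasticity under $\alpha$-mutual information costs, for one incentive change in a symmetric tracking problem. For $\alpha\neq1$ we extend this result to all finite sets of states and actions, all full-support priors, almost all payoffs, and all local incentive changes. Every change splits into principal changes, along which log posterior odds respond by a multiple of the Shannon response. We count exactly how many of these multiples lie on the opposite side of one from $1/\alpha$. With $n$ states the count is between $N-n$ and $N+1$. Here $N$ is the number of chosen action-state pairs whose payoff, net of the state's shadow value, is more than one unit of information cost below average. Both bounds are attained for every $\alpha<1$ and $n\ge2$. In contrast, the elasticity with respect to a single payoff can be arbitrarily large, and of either sign, at arbitrarily low stakes. The underlying interlacing bounds hold for smooth increasing transformations of a class of Csiszár information costs.

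## 1 Introduction

Theories of costly attention differ in how strongly they let beliefs respond to incentives. In the Shannon model of Sims (2003), log posterior odds move one for one with payoff differences (Caplin and Dean, 2013). Experimental subjects respond less than that model predicts (Dean and Neligh, 2023), which is one reason to study other costs.

Csaba (2021) calls the derivative of log posterior odds the *attention elasticity* and studies it under the $\alpha$-mutual information of Sibson (1969) and Verdú (2015). We follow him in calling this model $\alpha$-RI. His Proposition 2 concerns a decision maker (DM) who is rewarded for guessing one of $n$ equally likely states. The elasticity with respect to the reward is above or below one according to whether a Lagrange multiplier has crossed a threshold. Symmetry makes that problem one-dimensional and keeps the barycenter of the experiment fixed.

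We prove a two-regime result that needs no symmetry and covers every local incentive change. It holds in any finite problem with a full-support prior, outside a null set of payoffs. Incentive changes decompose into *principal* ones, each with a single elasticity common to all states and pairs of actions. Our main result, Proposition 3, gives the exact number of principal elasticities in each regime. This number is tied to the number of *blunders*, meaning choices whose net payoff is more than one unit of information cost below average.

When a symmetry group acts transitively on states and on actions, the two counts agree exactly within the class of symmetric strategies and changes. Csaba's proposition is the case of two outcomes, and his threshold turns out to be the point where expected utility equals the price of information. We also show that for $\alpha>1$ and sufficiently many states his second regime is never reached, because the DM jumps to full information.

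The closest later work is by Bloedel, Denti, and Pomatto (2025). They derive optimality conditions for $f$-information costs, relate responsiveness under Csiszár information to the Arrow–Pratt coefficient of a conjugate function, and study response functions in symmetric guessing tasks. Ui (2026) treats power divergences and obtains comparative statics in the same tasks. Our cell elasticity is a rescaled form of that Arrow–Pratt coefficient. What is new, to our knowledge, is the description of the full response in asymmetric problems, where the barycenter and all multipliers move together. The matrix tools are classical (Golub, 1973; Chabrillac and Crouzeix, 1984; Horn and Johnson, 2013).

Section 2 defines principal elasticities, and Section 3 bounds them for a general class of costs. Section 4 establishes the two regimes in $\alpha$-RI problems. Section 5 considers changes in a single payoff, and Section 6 concludes. Proofs are in the appendices.

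## 2 Principal Attention Elasticities

There is a finite action set $\mathcal A$, a set $\Omega$ of $n$ states, and a prior $\mu$ with full support. We measure payoffs in units of the price $\kappa$ of information, so that $\kappa=1$. The DM solves

$$\max_{P:\Omega\to\Delta(\mathcal A)}\ \sum_{a,\omega}\mu(\omega)P(a\mid\omega)u(a,\omega)-K(P).\tag{2.1}$$

We consider costs of the form

$$K(P)=g(J(P)),\qquad J(P)=\min_{q\in\Delta(\mathcal A)}\sum_{a,\omega}\mu(\omega)\,q(a)\,\phi\!\left(\frac{P(a\mid\omega)}{q(a)}\right),\tag{2.2}$$

where terms with $q(a)=0$ are read as limits. The function $J$ is the informativity of Csiszár (1972). It is convex and lower semicontinuous, and the minimizing $q$ is the *barycenter*. We maintain two assumptions.

- The function $\phi$ is finite and continuous on $[0,\infty)$ and is $C^2$ with $\phi''>0$ on $(0,\infty)$. It satisfies $\phi(1)=0$, and $r\phi'(r)-\phi(r)\to\infty$ as $r\to\infty$.
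- The function $g$ is $C^2$ with $g'>0$ on an open interval containing the range of $J$.

The Shannon model has $\phi(r)=r\log r$ and $g(J)=J$. The $\alpha$-mutual information $I_\alpha$, for $\alpha\in(0,1)\cup(1,\infty)$, has

$$\phi(r)=\frac{r^\alpha-1}{\alpha-1},\qquad g(J)=\frac{\log(1+(\alpha-1)J)}{\alpha-1}.$$

### 2.1 Responses to Incentive Changes

Fix a solution $P^*$. A *cell* is a pair $(a,\omega)$ with $P^*(a\mid\omega)>0$, and $\mathcal C$ is the set of cells. An action is *considered* if it belongs to a cell, and $m$ is the number of considered actions. We write $\mathbb E$ for expectation under $\mu P^*$, $\mathbf 1_a$ for the indicator of action $a$, and $\gamma^a$ for the posterior after $a$.

Perturbations that preserve the cells take the form $P^*(1+\theta\xi)$, with $\xi$ in

$$T=\{\xi\in\mathbb R^{\mathcal C}:\mathbb E[\xi\mid\omega]=0\text{ for all }\omega\},\qquad d:=\dim T=|\mathcal C|-n.$$

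Let $H(\xi)$ be the second derivative of $K$ along this perturbation, which exists by Lemma 1 in Appendix A. We use the same letter for a quadratic form and its bilinear form.

**Definition 1 (Regular payoffs).** The payoff $u$ is *regular* if its solution $P^*$ is unique, $H$ is positive definite on $T$, and the following holds. For each incentive change $\dot u$, the solutions at $u+\theta\dot u$ equal $P^*(1+\theta\xi)+o(\theta)$, where $\xi\in T$ solves

$$H(\xi,\xi')=\mathbb E[\dot u\,\xi']\qquad\text{for all }\xi'\in T.\tag{2.3}$$

At a regular payoff, Csaba's attention elasticity between the cells $(a,\omega)$ and $(b,\omega)$ is

$$\epsilon^{a,b}_\omega(\dot u):=\frac{\partial}{\partial\theta}\log\frac{\gamma^a(\omega)}{\gamma^b(\omega)}=\eta(a,\omega)-\eta(b,\omega),\qquad \eta:=\xi-\mathbb E[\xi\mid a].\tag{2.4}$$

Call $\dot u$ *neutral* if on $\mathcal C$ it depends only on the state. Neutral changes have $\xi=0$.

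**Definition 2 (Principal elasticity).** A non-neutral change $\dot u$ is *principal*, with elasticity $\epsilon$, if

$$\epsilon^{a,b}_\omega(\dot u)=\epsilon\,\big(\dot u(a,\omega)-\dot u(b,\omega)\big)\qquad\text{for all }(a,\omega),(b,\omega)\in\mathcal C.$$

In the Shannon model every non-neutral change is principal with elasticity one. The reward increase studied by Csaba is also principal. With $c$ ranging over functions of the action, define

$$B(\xi)=\min_c\mathbb E[(\xi-c)^2]=\mathbb E[\eta^2].$$

**Proposition 1.** *Under any cost (2.2), Lebesgue-almost every payoff is regular. So is every payoff whose solution is unique, is strictly positive, and has $H$ positive definite. At a regular payoff there are $d$ principal changes that form a basis of the incentive changes modulo neutral ones. Their elasticities $\epsilon_1\ge\dots\ge\epsilon_d\ge0$ are the eigenvalues of $B$ relative to $H$ on $T$.*

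Proof. Appendix A.

Since (2.4) is linear in $\dot u$, the principal changes and their elasticities determine every attention elasticity. Generic uniqueness of the solution is familiar; see Lipnowski and Ravid (2023).

## 3 Cell Elasticities and Interlacing

For considered actions put $r(a,\omega)=P^*(a\mid\omega)/q(a)$. On the cells define

$$z=g'(J)\,r\,\phi''(r),\qquad e=1/z.$$

We call $e(a,\omega)$ the *cell elasticity*. It is the rate at which $\log r(a,\omega)$ would respond to $u(a,\omega)$ if the multipliers and $g'(J)$ stayed fixed. They do not stay fixed, but the cell elasticities still confine the principal ones.

Form three lists, each in decreasing order and with multiplicity.

- The list $(e_j)$ consists of the $|\mathcal C|$ cell elasticities.
- The list $(\tau_j)$ has $|\mathcal C|-m$ terms. For each considered action $a$ it contains the roots of $\sum_\omega\gamma^a(\omega)\prod_{\omega'\ne\omega}\big(\tau-e(a,\omega')\big)$.
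- The list $(\sigma_j)$ has $d$ terms. For each state $\omega$ it contains the roots of $\sum_aP^*(a\mid\omega)e(a,\omega)\prod_{a'\ne a}\big(\sigma-e(a',\omega)\big)$.

Sums and products run over cells, and all roots are real and positive. A term with index below one is read as $+\infty$, and a term past the end of its list as $0$.

**Proposition 2.** *Let $u$ be regular under a cost (2.2). Put $(p,p')=(1,0)$ if $g$ is affine or if $K=I_\alpha$ with $\alpha<1$. Put $(p,p')=(0,1)$ if $K=I_\alpha$ with $\alpha>1$, and $(p,p')=(2,1)$ otherwise. Then $m\le n+p$, and for $1\le j\le d$,*

$$e_{j+n+p}\ \le\ \tau_{j+n-m+p}\ \le\ \epsilon_j\ \le\ \tau_{j-p'}\ \le\ e_{j-p'},\tag{3.1}$$

$$\sigma_{j+m}\ \le\ \epsilon_j\ \le\ \sigma_{j-m}.\tag{3.2}$$

Proof. Appendix B.

The bounds (3.2) are tightest when few actions are considered, and the bounds (3.1) when many are. In an $\alpha$-RI problem with $m=n$, each principal elasticity lies between two consecutive terms of $(\tau_j)$, whatever the prior.

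## 4 The Two Regimes in $\alpha$-RI Problems

From here on $K=I_\alpha$ with $\alpha\ne1$. Write $Y=\exp((\alpha-1)I_\alpha(P^*))$. By Lemma 1,

$$z=\frac{\alpha\,r^{\alpha-1}}{Y},\qquad \mathbb E[z\mathbf 1_a]=\alpha q(a),\qquad \mathbb E[z]=\alpha.\tag{4.1}$$

The first-order condition says that there are shadow values $\nu(\omega)$ with $u-\nu=z/(\alpha-1)$ on $\mathcal C$. The net payoff $u-\nu$ is Csaba's $x^*$. Define the *surplus* $x=u-\nu-\mathbb E[u-\nu]$. Then

$$z=\alpha+(\alpha-1)x,\qquad z-1=(\alpha-1)(1+x).\tag{4.2}$$

Given $\alpha$, the surplus can be computed from state-dependent choice data through (4.1).

**Definition 3 (Blunders and reversals).** A *blunder* is a cell with $x<-1$. A principal elasticity $\epsilon$ is *reversed* if $(\alpha-1)(\epsilon-1)>0$. We write $N$ for the number of blunders and $R$ for the number of reversed principal elasticities.

A cell with zero surplus has elasticity $1/\alpha$, and a reversed elasticity lies on the other side of one. It is inelastic for $\alpha<1$ and elastic for $\alpha>1$.

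The exact count uses a quadratic form in a function $\psi$ of the state and a function $k$ of the considered action. For $t>0$ not a value of $z$, let

$$M_t(\psi,k)=\mathbb E\!\left[\frac{(\psi-k)^2}{z-t}\right]+\frac{\mathbb E[k^2]}{t}-(\mathbb E[\psi])^2$$

on the space

$$L=\{(\psi,k):\mathbb E[\psi\mathbf 1_a]=q(a)\mathbb E[\psi]\text{ for all considered }a\}.$$

We write $i_+$, $i_-$ and $i_0$ for the numbers of positive, negative and zero eigenvalues of a form.

**Proposition 3.** *Consider any finite $\alpha$-RI problem with a full-support prior and a regular payoff.*

*(i) The number of reversed principal elasticities satisfies*

$$N-n\ \le\ R\ \le\ N+1.\tag{4.3}$$

*For every $\alpha<1$ and $n\ge2$, each bound is attained in some such problem.*

*(ii) The space $L$ has dimension $n+1$. For every $t>0$ that is not a value of $z$, exactly $i_0(M_t)$ principal elasticities equal $1/t$, and*

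$$\#\{j:\epsilon_j>1/t\}=\#\{\text{cells with }e>1/t\}-n-\mathbf 1\{\alpha<1\}+i_+(M_t).\tag{4.4}$$

*In particular, if no cell has $x=-1$, then*

$$R=N-n+i_+\big((\alpha-1)M_1\big).\tag{4.5}$$

Proof. Appendix C.

The threshold that defines a blunder is the same for every $\alpha$, prior and payoff. Asymmetry affects the relation between $R$ and $N$ only through a form in $n+1$ variables, although there may be $n(m-1)$ principal elasticities.

### 4.1 Low and High Stakes

The regimes can also be located from primitives. Let $\overline\Delta$ and $\underline\Delta$ be the largest and smallest values of $|u(a,\omega)-u(b,\omega)|$ over states and pairs of distinct actions.

**Proposition 4.** *Let $u$ be regular.*

*(i) All but at most one of the principal elasticities satisfy $|1/\epsilon_j-\alpha|\le2|\alpha-1|\overline\Delta$. If $\overline\Delta\le1/2$, then $N=0$ and $R\le1$.*

*(ii) Let $\alpha<1$. If $\underline\Delta$ exceeds a constant that depends only on $\alpha$, $\mu$ and $|\mathcal A|$, then every principal elasticity is reversed and is at most $4/((1-\alpha)\underline\Delta)$.*

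Proof. Appendix D.

### 4.2 Symmetric Problems

Suppose that the prior is uniform and that a group acts transitively on $\Omega$ and transitively on $\mathcal A$. Call its orbits in $\mathcal A\times\Omega$ *outcomes*, and call a function *symmetric* if it is constant on each outcome. Guessing a point on a discrete circle, or a binary string, with a loss that depends on distance gives a symmetric payoff.

A symmetric payoff has a symmetric solution, since averaging over the group preserves expected utility and weakly lowers $J$. In this subsection we restrict payoffs, strategies and incentive changes to be symmetric, and read Definitions 1 and 2 within that class. Write $U=\mathbb E[u]$.

**Proposition 5.** *Almost every symmetric payoff is regular within the symmetric class. At any payoff that is regular in this sense, the number of reversed principal elasticities equals the number of outcomes of positive probability that pay less than $U-1$. The number equal to one is the number of such outcomes that pay exactly $U-1$.*

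Proof. Appendix E.

Csaba's tracking problem has two outcomes. A correct guess pays $\theta>0$ and a wrong one pays zero. If the DM is correct with probability $v<1$, the same proof shows that the elasticity with respect to $\theta$, wherever it exists, satisfies

$$\frac1\epsilon=1+(\alpha-1)\big(1+\theta(1-v)\big)(1-\theta v).\tag{4.6}$$

His quantities $(\alpha-1)h^*$ and $(\alpha-1)l^*$ are the two values of $z$, namely

$$z_h=\alpha+(\alpha-1)\theta(1-v),\qquad z_l=\alpha-(\alpha-1)\theta v.\tag{4.7}$$

These two displays contain his Proposition 2. They also show that his threshold $z_l=1$ is the point where expected utility $\theta v$ equals one. For $\alpha>1$ the DM need not ever pass it at an interior solution.

**Proposition 6.** *Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)$, and suppose $\log n\ge\beta(1+2\log\beta)$. Then every symmetric solution of the tracking problem with $v<1$ has $\theta v<1$, so the elasticity (4.6) is below one wherever it exists. As $\theta$ rises, $v$ jumps from at most $1/\log n$ to one.*

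Proof. Appendix F.

The proof also shows that the Karush–Kuhn–Tucker conditions need not be sufficient when $\alpha>1$, contrary to a statement in Csaba (2021, Section 4). We use their sufficiency only where we have established convexity.

## 5 Changes in a Single Payoff

One might hope for a similar law for the elasticity $\epsilon^{a,b}_\omega$ with respect to the single payoff $u(a,\omega)$, which equals one in the Shannon model. However, low stakes restrict neither its size nor its sign.

**Proposition 7.** *Let $\alpha\neq1$ and $\delta_0>0$. Consider the regular $\alpha$-RI problems with four equally likely states and four actions in which $\overline\Delta<\delta_0$ and all principal elasticities are within $\delta_0$ of $1/\alpha$. Over these problems, the elasticity $\epsilon^{a,b}_\omega$ with respect to $u(a,\omega)$ is unbounded above and below.*

Proof. Appendix G.

In the construction the posteriors are nearly linearly dependent, so a small payoff change moves the shadow values by a large amount. This movement cancels from posterior odds when all cell elasticities are equal, as in the Shannon model. It does not cancel here, which is why we state the regimes in terms of principal elasticities.

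## 6 Conclusion

The two regimes found by Csaba (2021) do not depend on symmetry. At almost every payoff in a finite $\alpha$-RI problem, the number of reversed principal elasticities equals the number of blunders plus an explicit correction between $-n$ and $1$. These counts are local, and they do not cover the null set of irregular payoffs. We have not determined whether both ends of the range are attained when $\alpha>1$.

## A Proof of Proposition 1

We first compute the Hessian. Put $Z_a=\mathbb E[z\mathbf 1_a]$ and $c^\xi(a)=\mathbb E[z\xi\mathbf 1_a]/Z_a$, and let

$$A(\xi)=\min_c\mathbb E[z(\xi-c)^2]=\mathbb E[z(\xi-c^\xi)^2].$$

**Lemma 1.** *The cost $K$ is $C^2$ on the experiments with a given set of cells. Its derivative along $\xi\in T$ is $g'(J)\mathbb E[\phi'(r)\xi]$, and*

$$H(\xi)=\min_{c:\,\sum_aq(a)c(a)=0}\mathbb E[z(\xi-c)^2]+g''(J)\big(\mathbb E[\phi'(r)\xi]\big)^2.\tag{A.1}$$

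*The minimum in (A.1) equals*

$$A(\xi)+\frac{\big(\sum_aq(a)c^\xi(a)\big)^2}{\sum_aq(a)^2/Z_a}.\tag{A.2}$$

*If $K=I_\alpha$, then $\sum_\omega\mu(\omega)r(a,\omega)^\alpha=Y$ for every considered $a$, the identities (4.1) hold, and*

$$H(\xi)=A(\xi)-\frac{(\mathbb E[z\xi])^2}{\alpha(\alpha-1)}.\tag{A.3}$$

Proof. Let $f(r)=r\phi'(r)-\phi(r)$, with $f(0)=-\phi(0)$. This function is continuous, strictly increasing and unbounded. The derivative of the objective in (2.2) with respect to $q(a)$ is $-\sum_\omega\mu(\omega)f(r(a,\omega))$. It is strictly smaller for a considered action than for an unconsidered one, and for a considered action it tends to $-\infty$ as $q(a)\downarrow0$. Hence $q$ is positive exactly on the considered actions, and this derivative is the same for all of them.

The second derivative in each such $q(a)$ is positive. So $q$ is unique and is $C^1$ in $P$ by the implicit function theorem, and $J$ is $C^2$ by the envelope theorem. Along $P(1+\theta\xi)$ and $q(1+\theta c)$ the objective has second derivative $\mathbb E[r\phi''(r)(\xi-c)^2]$. The Hessian of $J$ is the minimum of this expression over feasible $c$, and the chain rule gives (A.1). Minimizing

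$$\mathbb E[z(\xi-c)^2]=A(\xi)+\sum_aZ_a\big(c(a)-c^\xi(a)\big)^2$$

subject to $\sum_aq(a)c(a)=0$ gives (A.2).

For $I_\alpha$ we have $f(r)=r^\alpha+1/(\alpha-1)$. Thus $\sum_\omega\mu(\omega)r(a,\omega)^\alpha$ is constant over considered actions and equals its $q$-average $Y$. Since $g'(J)=1/Y$, (4.1) follows. The fraction in (A.2) becomes $(\mathbb E[z\xi])^2/\alpha$. Since $g''(J)=-(\alpha-1)/Y^2$, the last term of (A.1) becomes $-(\mathbb E[z\xi])^2/(\alpha-1)$. Adding them gives (A.3). ∎

**Regularity.** The value $V(u)$ of (2.1) is finite and convex, and $\mu P\in\partial V(u)$ for each solution $P$. By Mignot (1976), a maximal monotone map on a Euclidean space is differentiable almost everywhere in the interior of its domain. For $\partial V$ this means that at almost every $u$ there is a linear map $D$ such that all elements of $\partial V(u+w)$ equal $\nabla V(u)+Dw+o(|w|)$. At such a point the solution is unique and differentiable.

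Partition these points into finitely many measurable sets according to the cells of the solution. Almost every point $u$ of each set is a Lebesgue density point of that set. Given $\dot u$, we can then choose $u_i$ in the same set and $\theta_i\downarrow0$ with $(u_i-u)/\theta_i\to\dot u$. The solutions at $u_i$ have the same cells as $P^*$, so the derivative along $\dot u$ is $P^*\xi$ for some $\xi\in T$.

Subtract the first-order condition on these cells at $u$ from that at $u_i$, divide by $\theta_i$, and pass to the limit. This gives (2.3). The form $H$ is positive semidefinite by optimality. It is nonsingular because (2.3) is solvable for every $\dot u$. Hence $u$ is regular.

Now suppose the solution is unique and strictly positive, with $H$ positive definite. The solution correspondence has a closed graph, so solutions at nearby payoffs are close to $P^*$. The implicit function theorem applied to the first-order condition gives regularity.

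**Decomposition.** Equation (2.3) is a linear bijection between $T$ and the changes modulo neutral ones. A change is principal with elasticity $\epsilon$ exactly when $\eta-\epsilon\dot u$ depends only on the state, that is, when it is orthogonal to $T$. Since $\mathbb E[\eta\xi']=B(\xi,\xi')$, this says that $B(\xi,\cdot)=\epsilon H(\xi,\cdot)$ on $T$. The spectral theorem completes the proof. ∎

## B Proof of Proposition 2

We use two standard facts. By the Courant–Fischer theorem, $\epsilon_j\ge\lambda$ if $B\ge\lambda H$ on a subspace of $T$ of dimension at least $j$. Likewise $\epsilon_j\le\lambda$ if $B\le\lambda H$ on a subspace of codimension at most $j-1$. Second, the compression of $\operatorname{diag}(e_i)$ to the orthogonal complement of a unit vector $w$ has characteristic polynomial $\sum_iw_i^2\prod_{l\ne i}(\lambda-e_l)$ (Golub, 1973).

**The list $(\tau_j)$.** Let $W$ be $\mathbb R^{\mathcal C}$ modulo functions of the action. Both $A$ and $B$ are positive definite on $W$. Represent each class by the $\xi$ with $c^\xi=0$, and put $y=z\xi$, so that $\mathbb E[y\mid a]=0$. The equation $B(\xi,\cdot)=\tau A(\xi,\cdot)$ becomes

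$$ey-\mathbb E[ey\mid a]=\tau y.$$

For each action this is the eigenvalue problem for the compression with $w_\omega^2=\gamma^a(\omega)$. So the $\tau_j$ are the eigenvalues of $B$ relative to $A$ on $W$. Cauchy's interlacing theorem gives $e_{j+m}\le\tau_j\le e_j$, which yields the outer inequalities in (3.1).

By Lemma 1, $H-A$ is a sum of at most $p$ squares of linear functionals minus at most $p'$ such squares. Let $T_+$ and $T_-$ be the subspaces of $T$ on which the first and the second group vanish. Then $H\le A$ on $T_+$ and $H\ge A$ on $T_-$.

The space $T_+$ has codimension at most $n+p$ in $\mathbb R^{\mathcal C}$. It contains no nonzero function of the action, because $A$ vanishes on such functions while $H$ is positive definite. Hence $m\le n+p$.

Let $i=j+n-m+p$, and suppose $i\le|\mathcal C|-m$, since otherwise the lower bound is trivial. Take an $i$-dimensional subspace of $W$ on which $B\ge\tau_iA$. Its preimage in $\mathbb R^{\mathcal C}$ has dimension $i+m$ and meets $T_+$ in dimension at least $j$. There $B\ge\tau_iH$, so $\epsilon_j\ge\tau_i$.

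For $j>p'$, take a subspace of $W$ of codimension at most $j-p'-1$ on which $B\le\tau_{j-p'}A$. If the index is past the end of the list, take the zero subspace. Its preimage in $T_-$ has codimension at most $j-1$ in $T$, and there $B\le\tau_{j-p'}H$. This proves (3.1).

**The list $(\sigma_j)$.** Let $B_0(\xi)=\mathbb E[\xi^2]$ and $A_0(\xi)=\mathbb E[z\xi^2]$. In the coordinates $\sqrt{\mu P^*z}\,\xi$, the form $A_0$ is the identity and $B_0$ is $\operatorname{diag}(e)$. In each state, membership in $T$ means orthogonality to $\sqrt{P^*e}$. So the $\sigma_j$ are the eigenvalues of $B_0$ relative to $A_0$ on $T$.

The minimizer in (A.1) is linear in $\xi$ and lies in a space of dimension $m-1$. Requiring it and $\mathbb E[\phi'(r)\xi]$ to vanish imposes at most $m$ conditions on $T$. Under them $H=A_0$ and $B\le B_0$, which gives $\epsilon_j\le\sigma_{j-m}$.

Requiring $\mathbb E[\phi'(r)\xi]$ and every $\mathbb E[\xi\mid a]$ to vanish also imposes at most $m$ conditions, since $\mathbb E[\xi]=0$ on $T$. Under them $B=B_0$ and $H\le A_0$, which gives $\epsilon_j\ge\sigma_{j+m}$. ∎

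## C Proof of Proposition 3

### C.1 The Bounds

**Case I.** $\alpha>1$. By (4.2), exactly $N$ cells have $e>1$. From $e_{j+n}\le\epsilon_j\le e_{j-1}$ we get $\epsilon_j>1$ for $j\le N-n$, and $\epsilon_j\le1$ for $j\ge N+2$. This is (4.3).

**Case II.** $\alpha<1$. Exactly $N$ cells have $e<1$. From $e_{j+n+1}\le\epsilon_j\le e_j$ we get $\epsilon_j<1$ for $j>|\mathcal C|-N$, and $\epsilon_j\ge1$ for $j\le|\mathcal C|-N-n-1$. Since $d=|\mathcal C|-n$, (4.3) follows.

### C.2 The Exact Count

We use Sylvester's law of inertia and the following known fact (Chabrillac and Crouzeix, 1984).

**Lemma 2.** *Let $Q$ be a quadratic form on a finite-dimensional space $X$, and let $F:X\to\mathbb R^l$ be linear and onto. The form $Q(w)+2\lambda\cdot Fw$ on $X\times\mathbb R^l$ has $l$ more positive and $l$ more negative eigenvalues than $Q$ restricted to $\ker F$, and the same nullity.*

Proof. Write $w=w_0+w_1$, with $w_0\in\ker F$ and $w_1$ in a fixed complement. A shift of $\lambda$ by a linear function of $w$ absorbs all terms of $Q$ that involve $w_1$. This leaves $Q(w_0)+2\lambda'\cdot Fw_1$, and the second term has $l$ eigenvalues of each sign. ∎

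Let $\xi\in\mathbb R^{\mathcal C}$ and $y\in\mathbb R$. Let $c,c'$ be functions of the considered action and $\psi$ a function of the state. We compute in two ways the inertia of

$$\Phi=\mathbb E\big[z(\xi-c)^2-t(\xi-c')^2+2\psi\xi-2yz\xi\big]+\alpha(\alpha-1)y^2.$$

First complete the squares in $c$, $c'$ and $y$. They contribute $m$ positive squares, $m$ negative squares, and one square with the sign of $\alpha-1$. The remainder is

$$A(\xi)-tB(\xi)-\frac{(\mathbb E[z\xi])^2}{\alpha(\alpha-1)}+2\mathbb E[\psi\xi].$$

Lemma 2, with $\psi$ as multiplier, and (A.3) reduce this to $H-tB$ on $T$. Therefore

$$i_-(\Phi)=m+\mathbf 1\{\alpha<1\}+n+\#\{j:\epsilon_j>1/t\},\qquad i_0(\Phi)=\#\{j:\epsilon_j=1/t\}.\tag{C.1}$$

Next replace $\xi$ and $c'$ by $\zeta=\xi-c-y$ and $k=t(c+y-c')$. Using $\mathbb E[z]=\alpha$,

$$\Phi=\mathbb E\Big[(z-t)\zeta^2+2(\psi-k)\zeta-\frac{k^2}{t}\Big]+2y\,\mathbb E[\psi]+\alpha(\alpha-2)y^2+2\,\mathbb E[c(\psi-yz)].$$

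Completing the squares in $\zeta$ contributes one nonzero square per cell, which is negative exactly when $z<t$. It replaces the terms in $\zeta$ by $-\mathbb E[(\psi-k)^2/(z-t)]$.

The variable $c$ is now a multiplier for the $m$ constraints $\mathbb E[(\psi-yz)\mathbf 1_a]=0$. These constraints are independent. Indeed, if $\mathbb E[c(\psi-yz)]=0$ for all $\psi$ and $y$, then $c\in T$ and $\mathbb E[zc]=0$. Then $H(c)=0$ by (A.3), so $c=0$.

By (4.1) the constraints say that $\alpha y=\mathbb E[\psi]$ and $(\psi,k)\in L$. Hence $\dim L=(n+m+1)-m=n+1$. On this space

$$2y\,\mathbb E[\psi]+\alpha(\alpha-2)y^2=(\mathbb E[\psi])^2,$$

so the remaining form is $-M_t$. Lemma 2 gives

$$i_-(\Phi)=\#\{\text{cells with }z<t\}+m+i_+(M_t),\qquad i_0(\Phi)=i_0(M_t).\tag{C.2}$$

Comparing (C.1) with (C.2) proves (4.4) and the statement on multiplicity.

For $\alpha>1$, (4.5) is (4.4) at $t=1$. For $\alpha<1$, there are $|\mathcal C|-N-n-1+i_+(M_1)+i_0(M_1)$ principal elasticities that are at least one. Subtracting from $d$ and using $\dim L=n+1$ gives $R=N-n+i_-(M_1)$, which is (4.5).

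### C.3 Attainment of the Bounds

Let $\alpha<1$. The examples use $n+1$ actions. That costs outside the posterior separable class can sustain more actions than states was observed by Bloedel, Denti, and Pomatto (2025).

Start from the tracking strategy with accuracy $v\in(1/n,1)$, whose likelihood vectors $P_1,\dots,P_n\in\mathbb R^\Omega$ are linearly independent. For small $\delta>0$, replace action $1$ by two actions with likelihoods

$$P_\pm=\tfrac12\big(P_1\pm\delta(P_2-P_1)\big).$$

Compute $z$ for this experiment and set $u=z/(\alpha-1)$. The first-order condition holds. The cost is convex, because $J$ is convex and $g$ is convex and increasing, so the experiment is optimal.

By (A.3), $H(\xi)=0$ requires that $\xi$ be a function $c$ of the action with $\sum_ac(a)P_a=0$ and $\sum_aq(a)c(a)=0$. Up to scale, the only linear relation among the likelihoods is

$$(1+\delta)P_+=(1-\delta)P_-+\delta P_2.$$

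By Lemma 1, $q(a)$ is proportional to $(\sum_\omega\mu(\omega)P_a(\omega)^\alpha)^{1/\alpha}$. The strict reverse Minkowski inequality gives $(1+\delta)q(+)>(1-\delta)q(-)+\delta q(2)$. Thus $H$ is positive definite, the solution is unique, and $u$ is regular.

Since $m=n+1$, (3.1) shows that the principal elasticities are the $\tau_j$ together with one zero. As $\delta\to0$, the roots belonging to each action tend to $1/z_l$, with multiplicity $n-2$, and to

$$\frac v{z_l}+\frac{1-v}{z_h}=\frac\alpha{z_hz_l}.$$

Here $vz_h+(1-v)z_l=\alpha$ and $z_h/z_l=((n-1)v/(1-v))^{\alpha-1}$. So $z_h<\alpha$, and $z_l$ increases continuously from $\alpha$ to $\infty$ with $v$.

For $v$ near $1/n$ and small $\delta$ we get $N=0$ and $R=1$, which attains the upper bound. For $z_l$ slightly above one we still have $z_hz_l<\alpha$. For small $\delta$ this gives $N=(n+1)(n-1)$ and $R=(n+1)(n-2)+1=N-n$, which attains the lower bound. ∎

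## D Proof of Proposition 4

Write $\beta=\alpha/(\alpha-1)$. On cells, $u-\nu=\beta r^{\alpha-1}/Y$, which is increasing in $r$. For $\alpha<1$, considered actions have positive probability in every state (Csaba, 2021, Proposition 5). For $\alpha>1$, the marginal cost of a considered action at $r=0$ is zero, so optimality gives $u-\nu\le0<\beta/Y$ there.

**Part (i).** In each state $\sum_aq(a)r(a,\omega)=1$. Some considered action therefore has $u-\nu\ge\beta/Y$, and some has $u-\nu\le\beta/Y$. Hence $|u-\nu-\beta/Y|\le\overline\Delta$ on all cells, and $|x|\le2\overline\Delta$. By (3.1), all but at most one of the $\epsilon_j$ lie between the smallest and the largest cell elasticity. The claims follow from (4.2) and (4.3).

**Part (ii).** Let $C$ denote constants that depend only on $\alpha$, $\mu$ and $|\mathcal A|$. Since $I_\alpha$ is nonnegative and bounded, $1/C\le Y\le1$. In each state call the cell of the best considered action *leading*, and let $\mathcal D$ be the set of other cells.

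On $\mathcal D$ we have $z\ge(1-\alpha)\underline\Delta$. By (4.1), $r\to0$ uniformly on $\mathcal D$ as $\underline\Delta\to\infty$. So does $P^*\le r$, and

$$\mathbb E[z\mathbf 1_{\mathcal D}]=\frac\alpha Y\sum_{\mathcal D}\mu\,q\,r^\alpha\to0.$$

For large $\underline\Delta$, leading cells have $r\ge P^*\ge1/2$, and hence $z\le C$. Every considered action leads in some state, because $\sum_\omega\mu\, r^\alpha=Y\ge1/C$. Therefore

$$q(a)^\alpha=\frac1Y\sum_\omega\mu(\omega)P^*(a\mid\omega)^\alpha\ge\frac1C,$$

and $Z_a=\alpha q(a)\ge1/C$.

Let $\xi\in T$. In each state, the value of $P^*|\xi|$ at the leading cell is at most its sum over the other cells. Since $z\ge1$ on $\mathcal D$ for large $\underline\Delta$, the Cauchy–Schwarz inequality gives

$$\mathbb E[\xi^2]\le2\,\mathbb E[\xi^2\mathbf 1_{\mathcal D}],\qquad (\mathbb E[z|\xi|])^2\le C\,\mathbb E[z\mathbf 1_{\mathcal D}]\,\mathbb E[z\xi^2\mathbf 1_{\mathcal D}].$$

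Thus, for large $\underline\Delta$,

$$H(\xi)\ge A(\xi)=\mathbb E[z\xi^2]-\sum_a\frac{(\mathbb E[z\xi\mathbf 1_a])^2}{Z_a}\ge\tfrac12\mathbb E[z\xi^2\mathbf 1_{\mathcal D}]\ge\frac{(1-\alpha)\underline\Delta}4\,B(\xi).$$

This bounds every $\epsilon_j$ as claimed, and the bound is below one once $\underline\Delta>4/(1-\alpha)$. ∎

## E Proof of Proposition 5

Symmetric strategies correspond to probability vectors over outcomes, and the proof of Proposition 1 applies to this simplex without change. The first-order condition makes $u-z/(\alpha-1)$ constant on cells, so $x=u-U$.

By transitivity, a symmetric function has the same mean conditional on every state and on every action. So a symmetric $\xi$ lies in $T$ exactly when $\mathbb E[\xi]=0$. For such $\xi$ we have $c^\xi=\mathbb E[z\xi]/\alpha$, and (A.3) gives

$$B(\xi)=\mathbb E[\xi^2],\qquad H(\xi)=\mathbb E[z\xi^2]-\frac{(\mathbb E[z\xi])^2}{\alpha-1}.\tag{E.1}$$

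By (4.2),

$$\frac{H(\xi)-B(\xi)}{\alpha-1}=\mathbb E[(1+x)\xi^2]-\big(\mathbb E[(1+x)\xi]\big)^2.\tag{E.2}$$

The number of negative eigenvalues of this form is the number of reversed elasticities, and its nullity is the number equal to one.

Since $\mathbb E[1+x]=1$, the right side of (E.2) is unchanged when a constant is added to $\xi$. We may therefore compute its inertia on the symmetric functions with $\mathbb E[(1+x)\xi]=0$. There it equals the diagonal form $\mathbb E[(1+x)\xi^2]$. Under that form this subspace is the orthogonal complement of the constants, on which the form is positive. So (E.2) has one negative eigenvalue for each outcome of positive probability with $x<-1$, and one zero eigenvalue for each with $x=-1$.

In the tracking problem, let $\xi$ equal $1-v$ on correct guesses and $-v$ on wrong ones. Then $B(\xi)=v(1-v)$, and (E.2) equals $v(1-v)(1+\theta(1-v))(1-\theta v)$. Wherever an interior solution is differentiable in $\theta$, differentiating its first-order condition gives (2.3), so $H(\xi)>0$ and $\epsilon=B(\xi)/H(\xi)$. This yields (4.6). ∎

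## F Proof of Proposition 6

Suppose that $v<1$ is optimal and $\theta v\ge1$. By (4.7), $z_l>0$ gives $\theta v<\beta$. Comparison with the uninformative experiment then gives $I_\alpha<\beta$.

By (4.1), $z_h=\alpha(nv)^{\alpha-1}/Y$. Together with (4.7), this gives

$$\log n-I_\alpha=\log\frac1v+\frac1{\alpha-1}\log\Big(1+\frac{\theta(1-v)}\beta\Big)\le\log\frac1v+\frac{\theta(1-v)}\alpha.\tag{F.1}$$

Full information costs $\log n$, so optimality requires $\theta(1-v)\le\log n-I_\alpha$. With (F.1), this implies $\theta(1-v)\le\beta\log(1/v)$.

Put $y=1/v>1$. Since $\theta\ge y$, we have $y-1\le\beta\log y$. The inequality $(y-1)/\log y\ge\sqrt y$ then gives $y\le\beta^2$. Using (F.1) again, with $1+\beta/\alpha=\beta$,

$$\log n<\beta+\beta\log y\le\beta(1+2\log\beta).$$

This contradicts the hypothesis. Hence $\theta v<1$, and (4.6) gives $\epsilon<1$.

Optimal accuracy is at least $1/n$ and is nondecreasing in $\theta$ by revealed preference. It therefore equals one for $\theta\ge n$. Full information can be optimal only if $\theta\ge\log n$, so the threshold $\theta^*$ above which it is chosen is at least $\log n$. Below $\theta^*$ we have $v<1/\theta$, and monotonicity gives $v\le1/\theta^*\le1/\log n<1$.

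Finally, at full information the marginal cost, divided by $\mu(\omega)$, is $\beta$ for correct guesses and zero for wrong ones. At $\theta=\beta$ this experiment satisfies the Karush–Kuhn–Tucker conditions. It is not optimal, because $\beta<\log n$. ∎

## G Proof of Proposition 7

Let $\Omega=\mathcal A=\mathbb Z_4$. For small nonzero $\rho$ and $\delta$, set

$$P(a\mid\omega)=\tfrac14r_{a-\omega},\qquad r_i=1+2\rho\cos(\pi i/2)+\delta(-1)^i.$$

The barycenter is uniform. The matrix $P$ has eigenvalues $1,\rho,\rho,\delta$, so it is invertible. Define $z$ by (4.1) and put $u=(z-\alpha)/(\alpha-1)$. Then $P$ satisfies the first-order condition, and $u\to0$ as $(\rho,\delta)\to0$.

**Principal elasticities.** Invertibility of $P$ makes $B$ positive definite on $T$. Split $T$ into the rotation-invariant functions and the functions whose average over rotations is zero. The two parts are orthogonal under both $B$ and $H$. On the first part, (E.1) shows that $H/B\to\alpha$ uniformly. On the second, $\mathbb E[z\xi]=0$, so $H=A$ lies between $(\min z)B$ and $(\max z)B$. Thus $H$ is positive definite for small $(\rho,\delta)$, and all eigenvalues of $B$ relative to $H$ tend to $1/\alpha$.

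**Optimality.** On symmetric strategies, $I_\alpha$ is the Rényi divergence of the distribution of $a-\omega$ from the uniform distribution. It is continuous, vanishes only at the uniform distribution, and is strictly convex on a ball around it. For small $u$, both $P$ and every symmetric solution lie in that ball. Hence $P$ is the only symmetric solution.

If $P'$ is any solution, its average over rotations is optimal and so equals $P$. Then $P'$ and $P$ have the same expected utility and the same $J$. By convexity of $J$, the segment joining them is optimal. Positive definiteness of $H$ forces $P'=P$, so $u$ is regular by Proposition 1.

**The elasticity.** Let $\dot u$ be the indicator of the cell $(0,0)$, let $\xi$ solve (2.3), and put $y=\mathbb E[z\xi]/(\alpha(\alpha-1))$. By (A.3) there is a function $\psi$ of the state with

$$z(\xi-c^\xi-y)=\dot u-\psi.$$

It follows that

$$\eta=e(\dot u-\psi)-\mathbb E[e(\dot u-\psi)\mid a],\qquad \mathbb E[\psi\mid a]=\alpha y+\frac{r_0}4\mathbf 1\{a=0\}.$$

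The second equation has the unique solution

$$\psi(\omega)=\alpha y+\frac{r_0}{16}\left(1+\frac{2\cos(\pi\omega/2)}\rho+\frac{(-1)^\omega}\delta\right).$$

Fix a small $\rho\neq0$ and let $\delta\to0$. The number $y$ stays bounded, because it depends only on the invariant part of $\xi$, and $H$ is uniformly positive definite on invariant functions. Rotation by two shows that $\mathbb E[e\cdot(-1)^\omega\mid a]$ is the same for $a=0$ and $a=2$. Therefore

$$\epsilon^{0,2}_0(\dot u)=\eta(0,0)-\eta(2,0)=\frac{r_0\,\big(e(2,0)-e(0,0)\big)}{16\,\delta}+O(1).$$

Since $r_0-r_2=4\rho\ne0$ and $\alpha\ne1$, the numerator has a nonzero limit. Letting $\delta$ approach zero from each side proves the claim. ∎
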